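# MARKOVIAN DECISION MODELS WITH INCOMPLETE INFORMATION ON ARBITRARY MEASURABLE SPACES

Claude

*Autonomous unpublished manuscript*

A Markovian decision model with partially observed states is known to be equivalent to a completely observed one if the observed σ-algebra is countably generated and the concealed state space is standard Borel. In this article the equivalence is proved for arbitrary measurable spaces. The transition law of the new model is then an operator on measures. For standard Borel concealed spaces we characterize the observed spaces for which ordinary transition probabilities always suffice. We also characterize the action spaces for which deterministic Markovian plans always suffice.

*AMS 2020 subject classifications.* Primary 90C40; Secondary 93E11, 60A10.

*Key words and phrases.* Decision model, concealed state space, posterior, Markovian plan.

**0. Introduction.** A decision maker who sees only one component of the state usually replaces the other component by its conditional distribution. For denumerable spaces this method was studied by Dynkin [7] and by Sawaragi and Yoshikawa [18]. Rhenius [17] proved that it leads to an equivalent Markovian model when the observed σ-algebra is countably generated and the concealed space is standard Borel. Yushkevich [21] obtained the result for Borel models.

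The theorem is still used in this form (Bertsekas and Shreve [1], Chapter 10). Feinberg, Kasyanov and Zgurovsky [9], [10] add continuity conditions which yield optimal plans. The abstract treatments of filtering by Fritz et al. [12] and of the reduction by Kori and Watanabe [15] take the necessary disintegration as an axiom.

Such a disintegration may be missing for two reasons. The concealed state need not have a conditional distribution (Dieudonné [5]). Moreover, the observed σ-algebra need not be countably generated, as when one observes the tail of a sequence or a random field with uncountably many coordinates. Section 4 gives an example with two concealed states and two actions in which the usual model of posteriors is well defined but has the wrong value.

The present article removes both assumptions. For arbitrary state and action spaces we construct an equivalent Markovian model of posteriors (Theorem 3). Its plans are ordinary plans, but its transition law acts on measures instead of points. This cannot be avoided: Theorem 4 gives the exact condition on the observed space for a reduction with ordinary transition probabilities.

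Under a condition on the action space, which all standard Borel spaces satisfy, and with arbitrary state spaces, we prove three further results:

- An ordinary Borel model of posteriors with the correct value can be extracted from the given model (Theorem 6).
- Every plan with finite total reward is matched or improved by a deterministic plan which uses only the present observation and the present posterior (Theorem 8). The condition on the action space is also necessary for this (Theorem 9).
- The value is given by an optimality equation (Theorem 10).

For Borel models Theorem 8 is essentially due to Feinberg [8], whose idea of writing a plan as a mixture of simpler plans we use. Operators in place of transition probabilities come from Le Cam [16], generalized functions from Šreider [19], and the passage to countably generated σ-algebras from Doob's treatment of Markov chains [6]. Essential extrema were used in optimality equations by Striebel [20]. The notation is largely that of [17].

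**1. Definitions.** Let $(Z,\mathcal Z)$, $(Z',\mathcal Z')$ and $(A,\mathcal A)$ be non-empty measurable spaces. Their points are the observed states, the concealed states and the actions. Products carry the product σ-algebra. We write p.m. for probability measure and t.p. for transition probability. A Markovian decision model (MDM) with incomplete information is a system

$$(Z\times Z',\ A,\ (D_n),\ (q_n),\ (r_n)). \tag{1}$$

The set $D_n(z)\subset A$ contains the actions allowed at time $n$, and $K_n=\{(z,a):a\in D_n(z)\}$ is measurable. The p.m. $q_0$ is the law of $(z_1,z_1')$. For $n\ge1$, $q_n$ is a t.p. from $Z\times Z'\times A$ to $Z\times Z'$, and the reward $r_n$ is a real measurable function on $Z\times Z'\times A$. We call the model *$z$-free* if $D_n$, $q_n$ and $r_n$ do not depend on the present observed state.

ASSUMPTIONS. In [17] it is assumed that $\mathcal Z$ is countably generated, that $Z'$ is standard Borel, and that $C^+$ or $C^-$ of Section 2 holds. None of this is a standing assumption here. The following conditions are used only where they are named. Put $I=\{0,1\}^{\mathbb N}$, with its Borel sets.

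(O) There is a countably generated σ-algebra $\mathcal Z_0\subset\mathcal Z$ such that any two p.m.'s on $\mathcal Z$ which agree on $\mathcal Z_0$ are equal.

(S) For every p.m. $\mu$ on $A$ and every measurable $\gamma:A\to I$ there is a measurable $\lambda:I\to A$ with $\gamma(\lambda(c))=c$ for $\mu\gamma^{-1}$-almost all $c$.

(D) For every $n$ there is a measurable $d_n:Z\to A$ with $d_n(z)\in D_n(z)$ for all $z$.

Besides the countably generated σ-algebras, (O) covers, for example, the universally measurable subsets of $[0,1]$.

Condition (S) holds for standard Borel $A$: by the Jankov–von Neumann theorem ([14], 18.1), $\gamma$ has a universally measurable section on $\gamma(A)$, and this agrees almost everywhere with a Borel map. Hence (S) holds for universally measurable subsets of Polish spaces, where $\mu$ is carried by a Borel set. It also holds for arbitrary products of standard Borel spaces, where $\gamma$ depends on countably many coordinates.

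We need three known facts about a standard Borel space $S$. All other spaces in them are arbitrary.

(F1) A map into $S$ which is measurable for the σ-algebra generated by a map $\psi$ is a measurable function of $\psi$ ([13], Lemma 1.13).

(F2) An $S$-valued random variable has a conditional distribution given any random variable. Every t.p. $\kappa(\xi;\cdot)$ into $S$ is the law of $f(\xi,t)$, with $f$ measurable and $t$ uniform on $[0,1]$ ([13], Theorem 6.3 and Lemma 3.22).

(F3) If $Y$ is countably generated, every t.p. $u(e;\cdot)$ into $Y\times S$ factorizes as $\bar u(e;\cdot)\otimes w(e,y;\cdot)$, where $\bar u$ is its marginal on $Y$ and $w$ is a t.p. into $S$ ([17], Section 3; [11], Section 2.7).

**2. Optimal plans.** Let $h_n=(z_1,a_1,\dots,z_n)$. A plan $\Pi$ is a sequence of t.p.'s $\Pi_n(h_n;\cdot)$ into $A$ which are carried by $D_n(z_n)$. We suppose that the set $\Delta$ of plans is not empty. By the theorem of Ionescu Tulcea each $\Pi\in\Delta$ defines a p.m. $P_\Pi$ on $(Z\times Z'\times A)^{\mathbb N}$.

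Condition (D) is trivial for constant $D_n$. It is also automatic for standard Borel $A$. Indeed, fixing the past in any plan gives a t.p. from $Z$ to $A$ which is carried by $D_n(z)$. By (F1), this t.p. and $K_n$ factor through a map $Z\to I$. One then applies the theorem of [3], that a Borel set whose sections all have positive measure under a Borel t.p. contains a Borel graph.

Put

$$R_n^\pm(\Pi)=\int r_n^\pm\,dP_\Pi,\qquad G_\Pi^\pm=\sum_{n=1}^\infty R_n^\pm(\Pi).$$

The total reward $G_\Pi=G_\Pi^+-G_\Pi^-$ is defined if one of the two terms is finite. We call $\Pi$ *summable* if both are finite. Condition $C^+$ means $\sup_\Delta G_\Pi^+<\infty$, and $C^-$ means $\sup_\Delta G_\Pi^-<\infty$. The *value* of a model is the supremum of its total rewards, and a plan which attains it is *optimal*.

**3. Construction of a new model.** We define a model with complete information

$$(Z\times V,\ A,\ (D_n),\ (p_n),\ (s_n)) \tag{2}$$

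in three steps.

(α) Let $V=[0,1]^{\mathcal Z'}$, with coordinates $v(B)$, $B\in\mathcal Z'$. Put $X=Z\times V$ and $E=X\times A$, with points $x=(z,v)$ and $e=(z,v,a)$.

A *posterior* at time $n$ under $\Pi\in\Delta$ is a map $h_n\mapsto v_n(h_n)\in V$ such that $v_n(h_n)(B)$ is a version of $P_\Pi(z_n'\in B\mid h_n)$ for each $B$. Posteriors always exist, they are measurable, and their definition involves only $\Pi_1,\dots,\Pi_{n-1}$. A measurable real function of $v$ and of other variables depends on only countably many coordinates of $v$. A change of versions therefore alters such a function only on a null set. We use this without further mention.

A p.m. $m$ on $E$ is *consistent* if there is a p.m. $\hat m$ on $E\times Z'$, necessarily unique, with

$$\hat m(U\times B)=\int_U v(B)\,m(de).$$

Consistent p.m.'s on $X$ are defined in the same way. Countable mixtures of consistent p.m.'s are consistent. If a p.m. $f\cdot m$ has the density $f$ with respect to a consistent $m$, then it is consistent, with extension $f\cdot\hat m$.

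A *generalized function* on $E$, or on $X$, is a family of measurable functions $k^m$, indexed by the consistent $m$, such that $k^{m'}=k^m$ holds $m'$-almost everywhere whenever $m'\ll m$. A *transition* $p$ assigns to each consistent $m$ on $E$ a p.m. $m\otimes p$ on $E\times X$ with first marginal $m$, in such a way that

$$(f\cdot m)\otimes p=f\cdot(m\otimes p).$$

In particular it respects countable mixtures. Every measurable function is a generalized function, and every t.p. is a transition.

(β) For consistent $m$ let $M=\hat m\otimes q_n$. This is a law for $(e,z',y,y')$, where $(y,y')\in Z\times Z'$ denotes the next state. Put

$$g_n^m(e,y)(B)=M(y'\in B\mid e,y),$$

and let $m\otimes p_n$ be the law of $\big(e,(y,g_n^m(e,y))\big)$ under $M$. Its marginal on $X$ is denoted by $mp_n$. This marginal is consistent, its extension being the joint law with $y'$. Let $p_0$ be the law of $(z_1,v_1(z_1))$ under $q_0$.

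(γ) With conditional expectations taken under $\hat m$, put

$$s_n^m(e)=\mathbb E[r_n^+\mid e]-\mathbb E[r_n^-\mid e],$$

where $\infty-\infty$ is read as $0$.

Replacing $m$ by $f\cdot m$ multiplies $\hat m$ and $M$ by $f(e)$. This factor is a function of the conditioning variables, so the same versions serve in (β) and (γ). Thus $p_n$ is a transition and $s_n$ is a generalized function. For $n\ge1$ neither depends on a plan or on $q_0$, and $p_n$ does not depend on the rewards.

Let $\Gamma$ be the set of sequences of t.p.'s $\Pi_n(e_1,\dots,e_{n-1},x_n;\cdot)$ into $A$ which are carried by $D_n(z_n)$. Then $\Delta\subset\Gamma$. A p.m. $Q$ on $E^{\mathbb N}$ *belongs to* $\Pi\in\Gamma$ if the following hold under $Q$ for all $n$:

(Q1) $x_1$ has the law $p_0$.

(Q2) $\Pi_n$ is a conditional distribution of $a_n$ given $(e_1,\dots,e_{n-1},x_n)$.

(Q3) The law $m_n$ of $e_n$ is consistent, $(e_n,x_{n+1})$ has the law $m_n\otimes p_n$, and $x_{n+1}$ is conditionally independent of $(e_1,\dots,e_{n-1})$ given $e_n$.

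For t.p.'s $p_n$ these conditions describe the usual measure. For transitions the existence of $Q$ has to be proved.

LEMMA 1. *Let $\Pi\in\Delta$ have the posteriors $v_n$, and let $m_n$ be the law of $e_n=(z_n,v_n(h_n),a_n)$ under $P_\Pi$. Then*

(a) *$m_n$ is consistent, and $(e_n,z_n')$ has the law $\hat m_n$;*

(b) *$v_{n+1}(h_{n+1})(B)=g_n^{m_n}(e_n,z_{n+1})(B)$ almost surely, for each $B$;*

(c) *the law of $(e_1,e_2,\dots)$ belongs to $\Pi$.*

PROOF. Let $\mathcal F$ be the σ-algebra generated by $(h_n,a_n)$, or equivalently by $(e_1,\dots,e_n)$. The action $a_n$ is drawn from $\Pi_n(h_n;\cdot)$ whatever the concealed states are. Therefore

$$P_\Pi(z_n'\in B\mid\mathcal F)=v_n(h_n)(B).$$

The right side is a function of $e_n$, which proves (a). By a monotone class argument it also follows that

$$\mathbb E[k(e_n,z_n')\mid\mathcal F]=\mathbb E[k(e_n,z_n')\mid e_n]$$

for every bounded measurable $k$.

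Taking $k=q_n(z_n,z_n',a_n;U)$ shows that $(z_{n+1},z_{n+1}')$ is conditionally independent of $\mathcal F$ given $e_n$. By the chain rule for conditional independence ([13], Proposition 6.8), $z_{n+1}'$ is then conditionally independent of $\mathcal F$ given $(e_n,z_{n+1})$. Hence

$$P_\Pi(z_{n+1}'\in B\mid h_{n+1})=P_\Pi(z_{n+1}'\in B\mid e_n,z_{n+1}).$$

By (a), the law of $(e_n,z_n',z_{n+1},z_{n+1}')$ is $\hat m_n\otimes q_n$, so this is (b).

By (b) we may replace $x_{n+1}$ by $(z_{n+1},g_n^{m_n}(e_n,z_{n+1}))$, which gives (Q3). Conditions (Q1) and (Q2) hold by construction. ∎

LEMMA 2. *At most one p.m. belongs to a given $\Pi\in\Gamma$.*

PROOF. By (Q1) and (Q2) the law of $e_1$ is determined. Suppose that the law of $(e_1,\dots,e_n)$, and with it $m_n$, is determined. For measurable $W\subset X$ let $k_W(e)$ be the conditional probability of $W$ given $e$ under $m_n\otimes p_n$. By (Q3),

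$$Q\big((e_1,\dots,e_n)\in U,\ x_{n+1}\in W\big)=\int 1_U(e_1,\dots,e_n)\,k_W(e_n)\,dQ.$$

Together with (Q2) this determines the law of $(e_1,\dots,e_{n+1})$. ∎

**4. Equivalence of the models.** For $\Pi\in\Gamma$ we define a plan $\sigma\in\Delta$ recursively. When $\sigma_1,\dots,\sigma_{n-1}$ are known, choose a posterior $v_n$ for them and put

$$\sigma_n(h_n;\cdot)=\Pi_n(z_1,v_1(h_1),a_1,\dots,z_n,v_n(h_n);\cdot).$$

We call $\sigma$ a *realization* of $\Pi$. It is deterministic if $\Pi$ is, and it equals $\Pi$ if $\Pi\in\Delta$. If $Q_\Pi$ belongs to $\Pi$ and has the marginals $m_n$, we put

$$F_\Pi^\pm=\sum_{n=1}^\infty\int(s_n^{m_n})^\pm\,dm_n,\qquad F_\Pi=F_\Pi^+-F_\Pi^-.$$

THEOREM 3. *Let $Z$, $Z'$ and $A$ be arbitrary measurable spaces. Exactly one p.m. $Q_\Pi$ belongs to each $\Pi\in\Gamma$. If $\sigma$ is a realization of $\Pi$, then $Q_\Pi=Q_\sigma$ and $F_\Pi^\pm\le G_\sigma^\pm$. Whenever $G_\sigma$ is defined,*

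$$F_\Pi=F_\sigma=G_\sigma.$$

*In particular, each of $C^+$ and $C^-$ passes from* (1) *to* (2)*, and under either condition both models have the same set of total rewards.*

PROOF. By Lemma 1 the law of $(e_1,e_2,\dots)$ under $P_\sigma$ belongs to $\sigma$. By the definition of $\sigma_n$ it satisfies (Q2) for $\Pi$ as well. With Lemma 2 this gives existence, uniqueness and $Q_\Pi=Q_\sigma$.

Let $\rho_n^\pm=\mathbb E[r_n^\pm\mid e]$ under $\hat m_n$. By Lemma 1(a), $\int\rho_n^\pm\,dm_n=R_n^\pm(\sigma)$. Since $(s_n^{m_n})^\pm\le\rho_n^\pm$, we get $F_\Pi^\pm\le G_\sigma^\pm$. If $G_\sigma$ is defined, one of $\rho_n^+$, $\rho_n^-$ is integrable, so that

$$\int s_n^{m_n}\,dm_n=R_n^+(\sigma)-R_n^-(\sigma).$$

Summation over $n$ completes the proof. ∎

We now ask when transitions can be dispensed with. An *ordinary reduction* of (1) is a MDM with complete information which has the same $A$ and $D_n$ and the following properties:

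- Its state space is $Z\times V^*$, for some measurable space $V^*$.
- The observation $z_1$ is drawn from a p.m., and $z_{n+1}$ from a t.p. $\bar u_n(z_n,v_n,a_n;\cdot)$.
- There are measurable maps $g_n$ with $v_1=g_0(z_1)$ and $v_{n+1}=g_n(z_n,v_n,a_n,z_{n+1})$.
- Its rewards are measurable extended real functions, and the total reward of $\Pi\in\Delta$ is $G_\Pi$ whenever $G_\Pi$ is defined.

Let $V_0\subset V$ be the set of p.m.'s on $Z'$, with the trace σ-algebra. We identify a p.m. on $Z\times V_0\times A$ with its image in $E$, which is consistent.

THEOREM 4. *For a measurable space $(Z,\mathcal Z)$ the following are equivalent.*

(a) *Condition* (O) *holds.*

(b) *Every model* (1) *with observed space $Z$ and standard Borel $Z'$ has an ordinary reduction with $V^*=V_0$.*

(c) *Every model* (1) *with observed space $Z$, with $Z'=\{0,1\}$, and with $0\le r_2\le1$ and $r_n=0$ for $n\ne2$, has an ordinary reduction.*

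PROOF. Assume (a). For $e\in Z\times V_0\times A$ put $u_n(e;\cdot)=\int q_n(z,z',a;\cdot)\,v(dz')$, and let $\bar u_n$ be the marginal on $\mathcal Z$. Apply (F3) to the restriction of $u_n$ to $\mathcal Z_0\otimes\mathcal Z'$ to obtain $w_n$. For fixed $e$ and $B$ the finite measures

$$U\mapsto u_n(e;U\times B),\qquad U\mapsto\int_Uw_n(e,y;B)\,\bar u_n(e;dy)$$

agree on $\mathcal Z_0$. They have the same mass, so by (O) they agree on $\mathcal Z$.

Hence $g_n(e,y)=w_n(e,y;\cdot)$ is a version of $g_n^m$ for every p.m. $m$ on $Z\times V_0\times A$. Likewise $\int r_n(z,z',a)\,v(dz')$, with the convention in (γ), is a version of every such $s_n^m$. Take $g_0$ from (F2). The ordinary model with these data generates, for each $\Pi\in\Delta$, a p.m. which belongs to $\Pi$. Theorem 3 now gives (b), and (b) implies (c).

Assume (c). Let $\mathcal P$ be the set of p.m.'s on $Z$, with the σ-algebra generated by the evaluations, and put $D_n=A=\mathcal P\times\mathcal P\times\{0,1\}$. The concealed state $\theta$ is a fair coin and never changes. The first observation is a fixed point $z^0$. After the action $(\mu_0,\mu_1,b)$ the next observation has the law $\mu_\theta$. The reward $r_2$ is $1$ if $b=\theta$ and $0$ otherwise.

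For $\mu_0,\mu_1\in\mathcal P$ and $U\in\mathcal Z\otimes\mathcal Z$, let $\Pi(U)$ be the plan which chooses $a_1=(\mu_0,\mu_1,0)$, then $a_2=(\mu_0,\mu_1,1_U(z_1,z_2))$, and a fixed action afterwards. If $U^0$ is the section of $U$ at $z_1=z^0$, then

$$G_{\Pi(U)}=\tfrac12+\tfrac12\big(\mu_1(U^0)-\mu_0(U^0)\big). \tag{3}$$

In an ordinary reduction we can integrate out all variables after $a_2$. The same finite number then takes the form

$$\int T\big(z_1,z_2,\mu_0,\mu_1,1_U(z_1,z_2)\big)\,\rho(d(z_1,z_2)),$$

where $T$ is jointly measurable and the p.m. $\rho$ does not depend on $U$. Thus (3) is maximized by

$$U_*=\{T(\cdot,\cdot,\mu_0,\mu_1,1)>T(\cdot,\cdot,\mu_0,\mu_1,0)\}.$$

The single function $T$ remains measurable when the σ-algebra of $z_2$ is replaced by a suitable countably generated $\mathcal Z_0\subset\mathcal Z$. So $U_*^0\in\mathcal Z_0$ for all $\mu_0,\mu_1$. If $\mu_0$ and $\mu_1$ agree on $\mathcal Z_0$, the maximum of (3) is therefore $\frac12$. Then $\mu_1\le\mu_0$ on $\mathcal Z$, and the two p.m.'s are equal. ∎

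The model in the first part of this proof is that of [17]. Hence Theorem 3 contains Theorems 3, 5 and 6 of that paper. The next example shows what can happen without (O).

EXAMPLE. Let $Z$ be $\{0,1\}^{\mathbb N}$ with its tail σ-algebra, whose irregular behaviour under conditioning is known from Blackwell and Dubins [2]. Let $\nu$ be fair coin tossing, and let $Z'=A=\{0,1\}$. The concealed state $\theta$ is a fair coin, independent of $z_1$, and never changes. If $\theta=1$, then $z_2=z_1$. If $\theta=0$, then $z_2$ is drawn afresh from $\nu$. The only reward is $1$ for $a_2=\theta$.

If $z_1$ is a fixed point $z$, the value is $1$, because the sequences which eventually agree with $z$ form a $\nu$-null tail set. Now let $z_1$ have the law $\nu$. By the zero-one law, $\int_Uf\,d\nu=\nu(U)\int f\,d\nu$ for all $U\in\mathcal Z$ and all bounded $\mathcal Z$-measurable $f$. The laws of $h_2$ for $\theta=0$ and $\theta=1$ therefore agree on rectangles and are equal. Every plan earns $\frac12$.

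Bayes' rule, applied separately at each point $(z,v,a)$, yields the genuine t.p.

$$v(\{1\})\,\delta_z\otimes\delta_{\delta_1}+v(\{0\})\,\nu\otimes\delta_{\delta_0}$$

into $Z\times V_0$. The model with this t.p. has the value $1$ also when $z_1$ has the law $\nu$.

No other state space repairs this for all laws of $z_1$ at once. In a completely observed model with t.p.'s, two actions, bounded rewards and a finite horizon, backward induction shows that the value for an initial law is the integral of the values at the initial states. In (2) there is no conflict, since $\delta_z$ and $\nu$ are mutually singular.

**5. Borel models with the same value.** Theorem 4 concerns reductions which reproduce the reward of every plan. If only the value has to be reproduced, an ordinary model exists without (O).

LEMMA 5. *Assume* (S) *and* (D)*, and let $\Pi^1,\Pi^2,\dots\in\Delta$. There are measurable maps $\alpha:Z\to I$, $\beta:Z'\to I$, $\gamma:A\to I$ and $l_n:Z\times I\to A$, and a MDM*

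$$(I\times I,\ I,\ (\bar D_n),\ (\bar q_n),\ (\bar r_n)), \tag{4}$$

*with the following properties.*

(a) *$r_n(z,z',a)=\bar r_n(\alpha z,\beta z',\gamma a)$. The map $(\alpha,\beta)$ sends $q_0$ to $\bar q_0$ and $q_n(z,z',a;\cdot)$ to $\bar q_n(\alpha z,\beta z',\gamma a;\cdot)$.*

(b) *$l_n(z,c)\in D_n(z)$ for all $(z,c)$, and $\gamma(l_n(z,c))=c$ for $c\in\bar D_n(\alpha z)$.*

(c) *For each $j$ there is a plan $\tau^j$ of* (4) *whose measure $\bar P_{\tau^j}$ is the image of $P_{\Pi^j}$ under $(\alpha,\beta,\gamma)$.*

*If* (1) *is $z$-free, then* (4) *can be taken $z$-free and $l_n$ independent of $z$.*

PROOF. A measurable real function on a finite product is measurable for a product of countably generated sub-σ-algebras. So we can choose countable algebras in $\mathcal Z$, $\mathcal Z'$ and $\mathcal A$ whose generated σ-algebras make all $r_n$ and $K_n$ measurable. Given three countable algebras, enlarge them to countable algebras which in the same sense make measurable the countably many functions

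$$q_n(\cdot\,;U\times B),\qquad \Pi_n^j(\cdot\,;W),\qquad 1_W\circ d_n,$$

where $U$, $B$, $W$ run through the given algebras. Repeat this indefinitely and form the three unions. Let $\alpha$, $\beta$, $\gamma$ list the indicators of the sets in these unions, and write $\bar h_n=(\alpha z_1,\gamma a_1,\dots,\alpha z_n)$.

By a monotone class argument, the image of $q_n(z,z',a;\cdot)$ under $(\alpha,\beta)$ is measurable for the σ-algebra generated by $(\alpha z,\beta z',\gamma a)$. Likewise the image of $\Pi_n^j(h_n;\cdot)$ under $\gamma$ is measurable for the σ-algebra generated by $\bar h_n$.

The p.m.'s on $I$ or on $I\times I$ form standard Borel spaces. Hence (F1) yields $\bar r_n$ and $\bar q_n$ as in (a), and t.p.'s $\bar\Pi_n^j(\bar h_n;\cdot)$ equal to the images of $\Pi_n^j(h_n;\cdot)$. It also yields Borel sets $\bar K_n$ and Borel maps $\bar d_n$ with

$$K_n=(\alpha,\gamma)^{-1}\bar K_n,\qquad \gamma\circ d_n=\bar d_n\circ\alpha.$$

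By induction on $n$, the image of $P_{\Pi^j}$ is the p.m. generated by the $\bar q_n$ and the $\bar\Pi_n^j$.

Let $\mu$ be a mixture, with positive weights, of the laws of $a_n$ under $P_{\Pi^j}$ for all $n$ and $j$. Take $\lambda$ from (S), and let $L$ be the Borel set $\{c:\gamma(\lambda(c))=c\}$. Put

$$\bar D_n(b)=\{c\in L:(b,c)\in\bar K_n\}\cup\{\bar d_n(b)\}.$$

Define $l_n(z,c)=\lambda(c)$ if $c\in L$ and $(\alpha z,c)\in\bar K_n$, and $l_n(z,c)=d_n(z)$ otherwise. Then (b) holds.

Under $P_{\Pi^j}$ we have $\gamma a_n\in\bar D_n(\alpha z_n)$ almost surely. So $\bar\Pi_n^j$ is carried by $\bar D_n$ outside a Borel null set of histories. Replacing it on that set by the point mass at $\bar d_n$ gives $\tau^j$ and proves (c).

In the $z$-free case take $d_n$ constant, and apply (F1) to $q_n$, $r_n$, $K_n$ and $d_n$ without the variable $z$. ∎

The model (4) is standard Borel and so has the ordinary reduction of Theorem 4(b). The state of this reduction consists of $\alpha z_n$ and the conditional distribution of $\beta z_n'$ given $\bar h_n$.

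THEOREM 6. *Assume* (S)*,* (D) *and one of $C^+$, $C^-$. Then* (4) *can be chosen so that its ordinary reduction has the same value as* (1)*, and has an optimal plan if and only if* (1) *has one. Every plan of this reduction can be carried out in* (1)*, by means of the maps $l_n$, with the same total reward.*

PROOF. Choose the $\Pi^j$ so that their total rewards tend to the value of (1), and include an optimal plan if there is one. By Lemma 5(a) and (c), these rewards are attained in (4).

Conversely, let $\tau$ be a plan of (4), and let $\sigma_n(h_n;\cdot)$ be the image of $\tau_n(\bar h_n;\cdot)$ under $l_n(z_n,\cdot)$. By Lemma 5(b), $\sigma\in\Delta$ and $\gamma$ sends $\sigma_n(h_n;\cdot)$ back to $\tau_n(\bar h_n;\cdot)$. By Lemma 5(a), the image of $P_\sigma$ is then $\bar P_\tau$, and the rewards of the two plans have the same laws. So (4) inherits $C^+$ or $C^-$, and the assertions hold for (4). They pass to its reduction by Theorems 3 and 4. ∎

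**6. Markovian plans.** Let $\Phi_n$ be the set of measurable maps $\varphi_n:X\to A$ with $\varphi_n(z,v)\in D_n(z)$. A *deterministic Markovian plan* is a sequence $\varphi=(\varphi_n)$ with $\varphi_n\in\Phi_n$, regarded as an element of $\Gamma$.

The sufficiency of these plans does not follow from Theorem 6. The posterior in (4) is computed from less information and need not be a function of the posterior in (1). Moreover, the information which (4) discards may become relevant when the plan is changed. We therefore change the plan one stage at a time and choose (4) anew at each stage.

Let $t=(t_0,t_1,\dots)$ be a sequence of independent uniform variables, with law $dt$.

LEMMA 7. *Assume* (S) *and* (D)*. Let $\Pi\in\Delta$ have the posterior $v_n$ at time $n$. There are plans $\Pi^t\in\Delta$ which agree with $\Pi$ before time $n$, which choose $a_n=\varphi^t(z_n,v_n(h_n))$ with $\varphi^t\in\Phi_n$, and which satisfy*

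$$\int R_k^\pm(\Pi^t)\,dt=R_k^\pm(\Pi)\qquad\text{for all }k.$$

*If* (1) *is $z$-free, $\varphi^t$ can be taken to depend on $v$ alone.*

PROOF. Apply Lemma 5 to the single plan $\Pi$, and let $\tau$ be the corresponding plan of (4). Put $\xi=(z_n,v_n(h_n))$ in general, and $\xi=v_n(h_n)$ in the $z$-free case.

By (F2) there is a measurable $\eta$ such that the law of $\eta(\xi,t_0)$ for fixed $\xi$ is the conditional distribution of $\bar h_n$ given $\xi$ under $P_\Pi$. Since $P_\Pi(z_n'\in B\mid h_n)$ is a function of $\xi$, the variables $z_n'$ and $\bar h_n$ are conditionally independent given $\xi$. Therefore, with $t_0$ independent of the process,

$$(\xi,z_n',\eta(\xi,t_0))\ \text{ has the law of }\ (\xi,z_n',\bar h_n). \tag{5}$$

Again by (F2), represent $\tau_k(\bar h_k;\cdot)$ as the law of $f_k(\bar h_k,t_k)$. From time $n$ on, $\Pi^t$ follows $\tau$ on a simulated past:

$$\tilde h_n=\eta(\xi,t_0),\quad c_k=f_k(\tilde h_k,t_k),\quad a_k=l_k(z_k,c_k),\quad \tilde h_{k+1}=(\tilde h_k,c_k,\alpha z_{k+1}).$$

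These formulas give $a_k\in D_k(z_k)$ as a jointly measurable function of $(t,h_k)$, and $a_n$ has the asserted form. Let $P^*=dt\otimes P_{\Pi^t}$.

We claim that for $k\ge n$ the pair $(\tilde h_k,\beta z_k')$ has under $P^*$ the law which $(\bar h_k,\beta z_k')$ has under $P_\Pi$. For $k=n$ this follows from (5).

Let $b_k$ be the last entry of $\tilde h_k$. In the general case $b_k=\alpha z_k$ almost surely, by (5) for $k=n$ and by definition for $k>n$. In the $z$-free case $\bar D_k$, $\bar q_k$ and $\bar r_k$ ignore their first argument. In both cases we may thus write $b_k$ for $\alpha z_k$ in these three objects.

Suppose that the claim holds for $k$. Under $P^*$ the variable $t_k$ is independent of $(\tilde h_k,z_k,z_k')$, so the conditional distribution of $c_k$ given this triple is $\tau_k(\tilde h_k;\cdot)$. Hence almost surely $c_k\in\bar D_k(\alpha z_k)$, and $\gamma a_k=c_k$ by Lemma 5(b). By Lemma 5(a) the reward at time $k$ is $\bar r_k(b_k,\beta z_k',c_k)$, and $(\alpha z_{k+1},\beta z_{k+1}')$ has the conditional distribution $\bar q_k(b_k,\beta z_k',c_k;\cdot)$.

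These are the rules which generate $\bar P_\tau$. So the claim holds for $k+1$, and $r_k$ has the same law under $P^*$ as under $P_\Pi$. For $k<n$ the latter is obvious, and the lemma follows. ∎

Repeated use of Lemma 7 could postpone the positive rewards for ever. The next proof prevents this by a penalty on late rewards.

THEOREM 8. *Let $Z$ and $Z'$ be arbitrary, and assume* (S) *and* (D)*. For every summable $\Pi\in\Delta$ there is a deterministic Markovian plan $\varphi$, with a summable realization $\sigma$, such that*

$$F_\varphi=G_\sigma\ge G_\Pi.$$

*If* (1) *is $z$-free, each $\varphi_n$ can be taken to be a map $V\to A$.*

PROOF. Let $G^*$ be the supremum of the total rewards of summable plans. If $G_\Pi<G^*$, let $\Pi^{(0)}$ be a summable plan which is strictly better than $\Pi$. Otherwise put $\Pi^{(0)}=\Pi$. Choose numbers $0<\kappa_k\uparrow\infty$ such that

$$\Theta(\pi)=\sum_k\kappa_kR_k^+(\pi)$$

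is finite for $\pi=\Pi^{(0)}$. For $\varepsilon>0$ and summable $\pi$ with $\Theta(\pi)<\infty$ put

$$G^\varepsilon(\pi)=G_\pi-\varepsilon\Theta(\pi)=\sum_k\big[(1-\varepsilon\kappa_k)R_k^+(\pi)-R_k^-(\pi)\big].$$

We obtain $\Pi^{(n)}$ by applying Lemma 7 to $\Pi^{(n-1)}$ at time $n$ and fixing $t$. The quantities $G^+$, $G^-$ and $\Theta$ of $\Pi^{(n-1)}$ are the means over $t$ of those of the new plans. The latter are therefore finite for almost all $t$, and we consider only such $t$. The choice among them depends on the case.

*Case 1: $G_\Pi<G^*$.* Fix $\varepsilon>0$ with $G^\varepsilon(\Pi^{(0)})\ge G_\Pi$. At each step choose $t$ so that $G^\varepsilon$ does not decrease.

*Case 2: $G_\Pi=G^*$.* Inductively, the total rewards of the new plans are at most $G^*$ and have the mean $G^*$. So they equal $G^*$ for almost all $t$. Among these $t$ choose one for which $\Theta$ does not increase. Then $G^\varepsilon$ does not decrease for any $\varepsilon>0$.

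Put $\sigma_n=\Pi_n^{(n)}$. The plan $\sigma$ agrees with $\Pi^{(n)}$ up to time $n$. The posterior used in step $n$ is thus a posterior under $\sigma$, and $\sigma$ is a realization of a deterministic Markovian plan $\varphi$ of the required form.

Let $\varepsilon$ be the fixed number in Case 1 and arbitrary in Case 2. Choose $N$ with $\varepsilon\kappa_k\ge2$ for $k>N$. For $n\ge N$ the terms of $G^\varepsilon(\Pi^{(n)})$ with $k>n$ are not positive, so

$$\sum_{k\le n}\big[(1-\varepsilon\kappa_k)R_k^+(\sigma)-R_k^-(\sigma)\big]\ \ge\ G^\varepsilon(\Pi^{(n)})\ \ge\ G^\varepsilon(\Pi^{(0)}).$$

All $R_k^\pm(\sigma)$ are finite, and the terms with $k>N$ are at most $-R_k^+(\sigma)-R_k^-(\sigma)$. Hence $\sigma$ is summable. Every term is at most $R_k^+(\sigma)-R_k^-(\sigma)$, so $G_\sigma\ge G^\varepsilon(\Pi^{(0)})$. This settles Case 1, and in Case 2 we let $\varepsilon\to0$. Finally $F_\varphi=G_\sigma$ by Theorem 3. ∎

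Under $C^+$ every plan in $\Delta$ is summable or has the total reward $-\infty$. With (S) and (D), each $\Pi\in\Gamma$ is then matched or improved by a deterministic Markovian plan. For $z$-free models this is the conclusion of Theorem 7 of [17], now for arbitrary state spaces.

If $G_\Pi=+\infty$, apply Theorem 8 to the rewards $\min(r_k,N)$ for $k\le N$ and $-r_k^-$ for $k>N$. As $N$ grows, this gives deterministic Markovian plans with arbitrarily large total reward.

THEOREM 9. *If $A$ does not satisfy* (S)*, there is a $z$-free model with $D_n=A$, $Z=A$ and $Z'=I$, which satisfies $C^+$ and $C^-$, in which some plan earns $1$ and every deterministic Markovian plan earns less.*

PROOF. Let $\mu$ and $\gamma$ violate (S). Let $z_1$ have the law $\mu$, and put $z_1'=\gamma(z_1)$. The concealed state never changes, and $z_n$ is a fixed point $z^0$ for $n\ge2$. The only reward is $1$ for $\gamma(a_2)=z_2'$. A plan with $a_2=z_1$ earns $1$.

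Under every plan, $\delta_{\gamma(z_1)}$ is a posterior at time $2$. For a deterministic Markovian plan $\varphi$ the map $\lambda(c)=\varphi_2(z^0,\delta_c)$ is measurable. Hence

$$F_\varphi=\mu\gamma^{-1}\{c:\gamma(\lambda(c))=c\}<1.\qquad∎$$

For example, let $A\subset I$ have inner measure $0$ and outer measure $1$ for coin tossing. Let $\mu$ be the trace measure and $\gamma$ the inclusion. The set in the last formula is a Borel set contained in $A$, so $F_\varphi=0$ for every $\varphi$. This model satisfies the three assumptions listed in Section 1 of [17]. Theorem 7 of that paper therefore does need a hypothesis on $A$, such as the Borel property mentioned in its introduction.

**7. Concluding remarks.** The new model also serves for other criteria. Let $A$ be standard Borel and $\Pi\in\Gamma$. Following Derman and Strauch [4], let $\pi_n(x;\cdot)$ be the conditional distribution of $a_n$ given $x_n$ under $Q_\Pi$, changed on a null set so that it is carried by $D_n(z)$. By (Q1)–(Q3) and induction, $e_n$ has the same law $m_n$ under $Q_\pi$ as under $Q_\Pi$. By Lemma 1(a) the two realizations give $(z_n,z_n',a_n)$ the same law. Randomized Markovian plans thus suffice for every criterion which depends only on these laws, such as the lower limit of the expected average reward.

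Finally, (2) can be solved by dynamic programming, although the Example shows that the value need not be the integral of an ordinary function. For a generalized function $J$ on $X$ put $\|J\|=\sup_\mu\|J^\mu\|_{L^\infty(\mu)}$. If this is finite, let $(p_nJ)^m(e)$ be the conditional expectation of $J^{mp_n}(x)$ given $e$ under $m\otimes p_n$. This defines a generalized function on $E$, because $p_n$ is a transition and $m'\ll m$ implies $m'p_n\ll mp_n$. For consistent $\mu$ on $X$ and $\psi\in\Phi_n$, let $\mu_\psi$ be the law of $(x,\psi(x))$, which is consistent.

THEOREM 10. *Assume* (S)*,* (D) *and $\sum_n\sup|r_n|<\infty$. There are generalized functions $J_n$ on $X$, independent of $q_0$ and with $\|J_n\|\to0$, such that for every consistent $\mu$*

$$J_n^\mu(x)=\mu\text{-}\operatorname*{ess\,sup}_{\psi\in\Phi_n}\ (s_n+p_nJ_{n+1})^{\mu_\psi}(x,\psi(x)). \tag{6}$$

*The value of* (1) *is $\int J_1^{p_0}\,dp_0$.*

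PROOF. Write the right side of (6) as $(T_nJ_{n+1})^\mu$. If $\mu'\ll\mu$, then $\mu'_\psi\ll\mu_\psi$, and an essential supremum for $\mu$ is also one for $\mu'$. So $T_n$ maps bounded generalized functions to bounded generalized functions. It does not increase distances, and $\|T_n0\|\le\sup|r_n|$. Hence $J_n=\lim_NT_n\cdots T_N0$ exists in norm, solves (6), and satisfies $\|J_n\|\le\sum_{k\ge n}\sup|r_k|$.

Denote the function under the supremum by $k_\psi$. Suppose that $\psi=\psi'$ on a measurable set $U$ with $\mu(U)>0$. Then $\mu(\cdot\mid U)_\psi$ is absolutely continuous with respect to both $\mu_\psi$ and $\mu_{\psi'}$, so $k_\psi=k_{\psi'}$ almost everywhere on $U$. Consequently, for any two maps, using $\psi$ on $\{k_\psi\ge k_{\psi'}\}$ and $\psi'$ elsewhere produces $\max(k_\psi,k_{\psi'})$. The family is thus directed upwards, and integration of (6) gives

$$\int J_n^\mu\,d\mu=\sup_{\psi\in\Phi_n}\Big[\int s_n^{\mu_\psi}\,d\mu_\psi+\int J_{n+1}^{\mu_\psi p_n}\,d(\mu_\psi p_n)\Big].$$

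Under a deterministic Markovian plan $\varphi$ the laws $\mu_n$ of $x_n$ satisfy $\mu_1=p_0$ and $\mu_{n+1}=(\mu_n)_{\varphi_n}p_n$. Summing over $n$ gives $F_\varphi\le\int J_1^{p_0}dp_0$. If the $\varphi_n$ are chosen successively within $2^{-n}\varepsilon$ of the supremum, the difference is at most $\varepsilon$. By Theorems 3 and 8, $\sup_\varphi F_\varphi$ is the value of (1). ∎
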